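\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sqz}{\operatorname{sqz}}
\newcommand{\sspan}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wid}{\operatorname{wid}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\snr}{\mathsf{SNR}_\star}

\title{The exact recovery threshold of SqueezeFit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SqueezeFit is a semidefinite program that searches labeled data for a low-rank projection that keeps the classes apart.
McWhirter, Mixon and Villar gave a guarantee for recovering a planted projection when the signal-to-noise ratio exceeds a multiple of $\sqrt{\log b}$, where $b$ counts the noisy copies of each planted point, and they asked whether this factor is needed.
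We remove it and reduce $b$ to the optimal worst-case size.
We then find the exact threshold for every planted configuration of subexponential size whenever $b$ is much larger than the noise dimension.
For configurations with many closest pairs, the same threshold holds down to $b=1$.
For configurations with the fewest possible closest pairs, all disjoint, we also find the threshold when $b$ is proportional to the dimension.
\end{abstract}

\section{Introduction}

Convex programs with random data often pass abruptly from failure to success, and in compressed sensing the location of this transition is known exactly~\cite{living}.
Less is known when the goal is to classify a signal.
There one wants to learn, from labeled examples, a few linear measurements that keep the classes apart.
This raises a basic question:
\begin{center}
\textit{How much irrelevant variation can a convex program learn to discard?}
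\end{center}
We study this question for the \textbf{SqueezeFit} program of McWhirter, Mixon and Villar~\cite{MMV}.
For labeled points $\mathcal{D}$ in $\R^d$, let $\mathcal{Z}(\mathcal{D})$ be the set of differences of points with distinct labels.
Given a margin $\Delta>0$, the program is
\begin{equation}
\text{minimize}\quad\tr M\quad\text{subject to}\quad z^\top Mz\geq\Delta^2~~\forall z\in\mathcal{Z}(\mathcal{D}),\quad 0\preceq M\preceq I.
\tag{$\sqz(\mathcal{D},\Delta)$}
\end{equation}
A finite configuration $\mathcal{D}_0=\{(x_i,y_i)\}_{i\in[a]}$ is \textbf{$\Delta$-fixed} if the shortest vectors in $\mathcal{Z}(\mathcal{D}_0)$ have length $\Delta$ and span $T:=\sspan\{x_i\}_{i\in[a]}$.
(This agrees with the original definition by Theorem~7 in~\cite{MMV}.)
These shortest vectors form the set $\mathcal{Z}_0$ of \textbf{contact vectors}.
Throughout, $\mathcal{D}_0$ is $\Delta$-fixed, $\Pi$ is orthogonal projection onto $T$, $r:=\dim T$, and $m:=d-r\geq1$.

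\begin{problem}[projection factor recovery in Gaussian noise]
\label{prob}
Given $\sigma>0$, draw independent standard Gaussian vectors $\xi_{it}$ in $T^\perp\cong\R^m$, and put $\mathcal{D}=\{(x_i+\sigma\xi_{it},y_i)\}_{i\in[a],t\in[b]}$.
For which $b$ and $\sigma$ is $\Pi$ the unique minimizer of $\sqz(\mathcal{D},\Delta)$?
\end{problem}

Let $\lambda$ be the least eigenvalue of $\sum_{z\in\mathcal{Z}_0}zz^\top$ on $T$.
The main result of~\cite{MMV}, Theorem~14, asserts recovery with probability at least $1-6|\mathcal{Z}_0|e^{-cb}$ when
\begin{equation}
\label{eq.old}
b\geq Cm,\qquad \mathsf{SNR}:=\frac{\lambda}{2r\sigma^2}\geq C\sqrt{\log b}.
\end{equation}
(In general, $2r$ must be replaced by $|\mathcal{Z}_0|$ here; see Section~\ref{sec.main}.)
That paper also gives one family of examples in which recovery fails for $\mathsf{SNR}<2$, and it asks whether the factor $\sqrt{\log b}$ is necessary.
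Later work used linear programs in this spirit to select marker genes~\cite{scgenefit,sepsolve}, but we know of no improvement to \eqref{eq.old}.
Sharp thresholds were recently proved for ellipsoid fitting~\cite{ell1,ell2,ell3}, another semidefinite program with random rank-one constraints.
Those results concern the feasibility of independent equations, and we do not use them.

We measure signal by a ratio $\snr\geq\lambda/(|\mathcal{Z}_0|\sigma^2)$ that weights the contact vectors optimally, and we prove the following.
\begin{itemize}
\item
Recovery holds with high probability when $b\geq(1+\epsilon)m$ and $\snr\geq2+\epsilon+C_\epsilon\sqrt{m/b}$ (Theorem~\ref{thm.nolog}).
Thus the logarithm is unnecessary.
Neither of the constants $1$ and $2$ can be lowered.
\item
If $\log a=o(m)$ and $b/m\to\infty$, then recovery has a sharp threshold at $\snr=2\rho$, where $\rho\in(0,1]$ solves $\rho-1-\log\rho=4(\log b)/m$ (Theorem~\ref{thm.sharp}).
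When the contact vectors are spread over many points, this threshold persists for much smaller $b$, even $b=1$.
\item
If $\mathcal{D}_0$ has exactly $r$ closest pairs, all disjoint, and $b/m\to\beta\in(1,\infty)$, then the threshold is the value of a convex program over functions of one Gaussian variable (Theorem~\ref{thm.prop}).
\end{itemize}

Section~2 reduces recovery to a single number, the critical ratio.
Section~\ref{sec.main} estimates this number for general configurations, and Section~\ref{sec.prop} treats the proportional regime.
Section~5 describes what remains open.

\section{Model-free theory}

In this section, the vectors $\xi_{it}\in T^\perp$ are distinct but otherwise arbitrary.
For matrices, $\|\cdot\|$ denotes the operator norm.

\subsection{The geometry of contact pairs}

\begin{definition}
The set $E$ of \textbf{contact pairs} consists of all $e=(i,j)$ with $i<j$ and $y_i\neq y_j$ such that $z_e:=x_i-x_j$ has length $\Delta$.
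A \textbf{design} is a probability vector $w$ on $E$.
Let $\mu(w)$ be the least eigenvalue of $S_w:=\sum_ew_ez_ez_e^\top$ on $T$, and put
\[
\mu:=\max_w\mu(w),\qquad \snr:=\mu/\sigma^2.
\]
\end{definition}

In statistics, a maximizer is called an E-optimal design~\cite{Pukelsheim}.

\begin{lemma}
\label{lem.design}
We have $\lambda/|\mathcal{Z}_0|\leq\mu\leq\Delta^2/r$, and some optimal design is supported on at most $\min\{|\mathcal{Z}_0|,r^2\}$ pairs.
\end{lemma}

\begin{proof}
The matrices $S_w$ form the convex hull of $\{zz^\top:z\in\mathcal{Z}_0\}$.
The uniform average gives the lower bound, and $\tr S_w=\Delta^2$ gives the upper bound.
This hull has dimension less than $r(r+1)/2$, so the last claim follows from Carath\'eodory's theorem.
\end{proof}

\subsection{Conditions for exact recovery}

For $e=(i,j)\in E$ and $s,t\in[b]$, put $h_{est}:=\xi_{is}-\xi_{jt}$.

\begin{definition}
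The \textbf{critical ratio} $\Theta$ is the value of
\begin{equation}
\label{eq.theta}
\min_{\gamma\geq0}\ \Big\|\sum_{e,s,t}\gamma_{est}h_{est}h_{est}^\top\Big\|
\quad\text{subject to}\quad
\sum_{e,s,t}\gamma_{est}z_ez_e^\top\succeq\mu\Pi,\quad
\sum_{e,s,t}\gamma_{est}h_{est}z_e^\top=0,
\end{equation}
with $\Theta=\infty$ if this program is infeasible.
\end{definition}

Note that $\Theta$ does not depend on $\sigma$.
Dual certificates with this block structure appear in~\cite{MMV}.
They characterize recovery:

\begin{theorem}
\label{thm.critical}
If $\snr>\Theta$, then $\arg\sqz(\mathcal{D},\Delta)=\{\Pi\}$.
If $\snr<\Theta$, then $\Pi\notin\arg\sqz(\mathcal{D},\Delta)$.
\end{theorem}

\begin{proof}
The matrix $\Pi$ is always feasible, and it has trace $r$.
Suppose $q:=\Theta/\snr<1$, take an optimal $\gamma$, and put
\[
A:=\frac1\mu\sum\gamma_{est}z_ez_e^\top\succeq\Pi,\qquad
B:=\frac{\sigma^2}{\mu}\sum\gamma_{est}h_{est}h_{est}^\top\preceq q(I-\Pi).
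\]
Let $M$ be feasible.
Summing its constraints at $z_e+\sigma h_{est}$ with weights $\gamma_{est}/\mu$ gives $\langle M,A+B\rangle\geq\tr A$, since the cross terms vanish.
Hence
\[
q\langle M,I-\Pi\rangle\geq\langle M,B\rangle\geq\langle I-M,A\rangle\geq r-\langle M,\Pi\rangle,
\]
that is, $\tr M\geq r+(1-q)\langle M,I-\Pi\rangle$.
If $\tr M\leq r$, then $M(I-\Pi)=0$ and $\tr M=r$, which forces $M=\Pi$.

Now suppose $\Pi$ is optimal.
Every vector in $\mathcal{Z}(\mathcal{D})$ is longer than $\Delta$, so $(1-\epsilon)I$ is strictly feasible for small $\epsilon$.
The Karush--Kuhn--Tucker conditions then give $\gamma\geq0$ and $Q,Y\succeq0$ with $Q\Pi=0$, $Y(I-\Pi)=0$ and
\[
\sum\gamma_{est}(z_e+\sigma h_{est})(z_e+\sigma h_{est})^\top=I+Y-Q.
\]
The blocks of this identity show that $\mu\gamma$ is feasible in \eqref{eq.theta} with value at most $\mu/\sigma^2$.
\end{proof}

For $e=(i,j)$, let $G_e$ be the $m\times2b$ matrix with columns $\xi_{i1},\ldots,\xi_{ib},-\xi_{j1},\ldots,-\xi_{jb}$.
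Let $\mathcal{P}$ be the set of nonnegative vectors in $\R^{2b}$ whose two halves each sum to $1$.

\begin{lemma}
\label{lem.bounds}
\begin{itemize}
\item[(i)] $\Theta\geq\min_{e,s,t}\|h_{est}\|^2/m$.
\item[(ii)] Suppose $w\geq0$ satisfies $\sum_ew_ez_ez_e^\top\succeq\mu\Pi$, and $p_e\in\mathcal{P}\cap\ker G_e$ whenever $w_e>0$.
Then $\Theta\leq\|\sum_ew_eG_e\diag(p_e)G_e^\top\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every feasible $\gamma$ has total mass at least $1$ by the definition of $\mu$.
Now bound the norm in \eqref{eq.theta} from below by the trace divided by $m$.

(ii) Write $p_e=(p,q)$ and take $\gamma_{est}=w_ep_sq_t$.
With $v:=\sum_sp_s\xi_{is}=\sum_tq_t\xi_{jt}$, we have $\sum_{s,t}p_sq_th_{est}=0$ and $\sum_{s,t}p_sq_th_{est}h_{est}^\top=G_e\diag(p_e)G_e^\top-2vv^\top$.
\end{proof}

The certificate in~\cite{MMV} uses only the $b$ differences with $s=t$.
Using all $b^2$ differences is what allows $b$ to approach $m$.

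\section{Sharp projection factor recovery with SqueezeFit}
\label{sec.main}

From now on, the $\xi_{it}$ are Gaussian as in Problem~\ref{prob}.
Our first lemma says that two Gaussian clouds have a common weighted mean with well-spread weights.
In the language of~\cite{BennettB}, their reduced convex hulls intersect.

\begin{lemma}
\label{lem.hull}
For every $\epsilon>0$, there are $C,c>0$ such that the following hold for an $m\times2b$ standard Gaussian matrix $G$ with $b\geq(1+\epsilon)m$.
\begin{itemize}
\item[(i)] With probability at least $1-Ce^{-cb}$, the set $\{Gp:p\in\mathcal{P},\ \max p\leq C/b\}$ contains the ball of radius $c$ about $0$.
\item[(ii)] For $0\leq t\leq\sqrt b$, with probability at least $1-Ce^{-ct^2}$, some $p\in\mathcal{P}\cap\ker G$ satisfies
\[
\|G\diag(p)G^\top-2I\|\leq C(\sqrt m+t)/\sqrt b.
\]
\end{itemize}
\end{lemma}

\begin{theorem}
\label{thm.nolog}
For every $\epsilon>0$, there are $C,c>0$ such that if
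\[
b\geq(1+\epsilon)m,\qquad \snr\geq2+\epsilon+C\sqrt{m/b},
\]
then $\arg\sqz(\mathcal{D},\Delta)=\{\Pi\}$ with probability at least $1-C\min\{|\mathcal{Z}_0|,r^2\}e^{-cb}$.
\end{theorem}

To state the sharp result, put $J(x):=x-1-\log x$ and define $\rho\in(0,1]$ by $J(\rho)=4(\log b)/m$.
For a design $w$ with $\mu(w)>0$, define
\[
\eta:=\max_{i\in[a]}\sum_{e\ni i}w_e\leq1,\qquad
\kappa:=\max_{e:\,w_e>0}z_e^\top S_w^{-1}z_e\in[r,\Delta^2/\mu(w)],
\]
where the inverse is taken on $T$.

\begin{theorem}
\label{thm.sharp}
For every $\epsilon>0$, there is $C>0$ with the following property.
Suppose $\delta:=\sqrt{40\log(am)/m}\leq1/C$, and fix a design $w$ with $\mu(w)>0$.
Then each statement below holds with probability at least $1-1/m$.
\begin{itemize}
\item[(i)] For any given $b\geq1$, we have $\Theta\geq2\rho(1-\delta)$.
\item[(ii)] If $b\geq(1+\epsilon)m$, then $\Theta\leq2\rho\,\frac{\mu}{\mu(w)}\big(1+C\sqrt{\eta m/b}+C\delta\big)$.
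\item[(iii)] If $b\geq C\kappa\eta m$, then $\Theta\leq2\,\frac{\mu}{\mu(w)}\big(1+C\sqrt{\kappa\eta m/b}\big)$.
\end{itemize}
In particular, if $m\to\infty$, $\log a=o(m)$ and $b/m\to\infty$, then $\Theta/(2\rho)\to1$ in probability.
\end{theorem}

The last claim follows by taking $w$ optimal, and it allows $\mathcal{D}_0$ and $r$ to vary with $m$.
By Theorem~\ref{thm.critical}, the threshold is $\snr=2$ whenever $m\ll b\leq e^{o(m)}$.
If instead $\snr<2$ is fixed, then recovery begins at
\[
\log b=(1+o(1))\,\tfrac m4J(\snr/2).
\]
When some optimal design has $\eta\to0$, part (ii) gives the threshold $2\rho$ for all $b\geq(1+\epsilon)m$.

Part (iii) reaches below $b=m$.
For example, place $a/2$ contact pairs far from one another in $T$, using each of $r$ orthogonal directions equally often.
The uniform design is optimal, with $\eta=2/a$ and $\kappa=r$.
For subexponential $a$ and $b$, the threshold is then $\snr=2$ as soon as the total number of points satisfies $ab\gg rm$.
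This includes $b=1$, for which no exact recovery guarantee was available.

Part (i) explains our reading of \eqref{eq.old}.
The proof in~\cite{MMV} bounds a sum over all contact vectors by $r$ times its largest term, and the statement fails if $|\mathcal{Z}_0|$ is much larger than $r$.
Indeed, take $r=2$ and $\Delta=\sigma=1$, let one class be the origin, and let the other consist of $(\cos\frac{\pi l}{m},\sin\frac{\pi l}{m})$ for $l\in[m]$.
Then $\mathsf{SNR}=m/4$, so \eqref{eq.old} holds for $b=m^2$ and large $m$.
However, $\snr=1/2$, so recovery fails with high probability.
With $|\mathcal{Z}_0|$ in place of $2r$, the ratio in \eqref{eq.old} is at most $\snr$, and Theorem~\ref{thm.nolog} removes the logarithm.

Neither sample size condition can be weakened in general, apart from the constant in (iii):

\begin{lemma}
\label{lem.necessary}
\begin{itemize}
\item[(i)] If $|E|=r$ and $b\leq(1-\epsilon)m$, then $\Theta=\infty$ with probability $1-o_{m\to\infty}(1)$.
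\item[(ii)] If the contact pairs are disjoint and $2b|E|\leq rm$, then $\Theta=\infty$ almost surely.
\end{itemize}
\end{lemma}

The proof of Theorem~\ref{thm.sharp} uses two more lemmas, one for very large $b$ and one for small $b$.

\begin{lemma}
\label{lem.close}
Let $x\in(0,1]$ and $n\geq e^{mJ(x)/4}$.
For independent standard Gaussian vectors $\{\xi_s,\xi'_s\}_{s\in[n]}$ in $\R^m$, we have $\min_{s,t}\|\xi_s-\xi'_t\|^2\leq2mx$ with probability at least $1/(22m)$.
\end{lemma}

\begin{lemma}
\label{lem.balance}
There is a universal $C\geq1$ such that if $\log|E|\leq m$ and $x:=C\sqrt{\kappa\eta m/b}\leq1/10$, then with probability at least $1-2e^{-m}$, there are $\phi_{et}\in[-x,x]$ with $\sum_{e,t}w_e(1+\phi_{et})h_{ett}z_e^\top=0$.
\end{lemma}

We freely use Gaussian and spherical concentration, net arguments, and the standard bounds on Gaussian singular values~\cite{Vershynin}.

\begin{proof}[Proof of Theorem~\ref{thm.nolog}]
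Take the design from Lemma~\ref{lem.design}.
For each $e$ in its support, apply Lemma~\ref{lem.hull}(ii) to $G_e$, with $t$ a small multiple of $\sqrt b$.
A union bound and Lemma~\ref{lem.bounds}(ii) give $\Theta\leq2+\epsilon/2+C\sqrt{m/b}$ with the stated probability.
Now apply Theorem~\ref{thm.critical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sharp}]
Since $\delta$ is small, $m$ is large, and failure probabilities of the form $Ca^2e^{-cm}$ are negligible.
We use the Chernoff bound $\Pr(\chi^2_m\leq mx)\leq e^{-mJ(x)/2}$ for $x\in(0,1]$.
The identity $J(xy)=J(x)+J(y)+(1-x)(1-y)$ also gives
\begin{equation}
\label{eq.J}
J((1-\delta)x)\geq J(x)+\delta^2/2\qquad\forall x\in(0,1].
\end{equation}

(i) By \eqref{eq.J}, the probability that some $\|h_{est}\|^2$ is below $2m\rho(1-\delta)$ is at most
\[
a^2b^2e^{-mJ(\rho)/2}e^{-m\delta^2/4}=a^2(am)^{-10}.
\]
Now apply Lemma~\ref{lem.bounds}(i).

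(ii) We construct weights that satisfy \eqref{eq.theta} with $\mu(w)$ in place of $\mu$, and then rescale by $\mu/\mu(w)$.

\textit{Case 1: $\rho>1-\delta$.}
Here $J(\rho)\leq\delta^2$, so $b\leq(am)^{10}$.
Thus $\max\|\xi_{it}\|\leq(1+\delta)\sqrt m$ except with probability $ab(am)^{-20}$.
Put $K:=C\sqrt{m/b}$.
By Lemma~\ref{lem.hull}(ii) with $t=\sqrt m$, the compact convex set
\[
\{p\in\mathcal{P}\cap\ker G_e:\|G_e\diag(p)G_e^\top-2I\|\leq K\}
\]
is nonempty except with probability $Ce^{-cm}$.
Let $p_e$ be its shortest element, and let $X_e$ be the traceless part of $G_e\diag(p_e)G_e^\top$; put $X_e=0$ if the set is empty.
Then $\|X_e\|\leq2K$, and the law of $X_e$ is invariant under orthogonal conjugation.
For a unit vector $v$, concentration on the sphere therefore gives $\E\exp(t\,v^\top X_ev)\leq\exp(Ct^2K^2/m)$ for all real $t$.

We handle the dependence between the $X_e$ with Finner's inequality~\cite{Finner}.
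It states that if $F_e\geq0$ depends only on independent variables attached to the two endpoints of $e$, and $\alpha\geq0$ satisfies $\sum_{e\ni i}\alpha_e\leq1$ for every $i$, then $\E\prod F_e^{\alpha_e}\leq\prod(\E F_e)^{\alpha_e}$.
Taking $\alpha=w/\eta$ gives
\[
\E\exp\Big(\frac t\eta\sum_ew_ev^\top X_ev\Big)\leq\exp\Big(\frac{Ct^2K^2}{\eta m}\Big).
\]
Hence $\Pr(|\sum_ew_ev^\top X_ev|\geq y)\leq2e^{-cy^2m/(\eta K^2)}$.
A union bound over a $\frac14$-net of size $9^m$ shows that $\|\sum_ew_eX_e\|\leq CK\sqrt\eta$ except with probability $e^{-m}$.
Adding back the traces, we obtain
\[
\Big\|\sum_ew_eG_e\diag(p_e)G_e^\top\Big\|\leq2(1+\delta)^2+CK\sqrt\eta.
\]
Since $\rho>1-\delta$, Lemma~\ref{lem.bounds}(ii) completes this case.

\textit{Case 2: $\rho\leq1-\delta$.}
Put $x:=\rho/(1-\delta)$ and $n:=\lceil e^{mJ(x)/4}\rceil$.
By \eqref{eq.J}, $n\leq2b(am)^{-5}\leq b/m^5$, so $[b]$ contains $m^5$ disjoint blocks of size $n$.
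Fix $e$, and from each block take the shortest $h_{est}$ with $s$ and $t$ in that block.
Let $h_1,\ldots,h_{2m^2}$ be the $2m^2$ shortest of these $m^5$ independent vectors.
By Lemma~\ref{lem.close} and the binomial Chernoff bound, $\max_k\|h_k\|^2\leq2mx$ except with probability $e^{-m}$.

Conditional on all of the lengths, the directions of the $h_k$ are independent and uniform.
Attaching independent $\chi_m$ radii to these directions, we may write $h_k=c_k\zeta_k$ with $c_k>0$ and with $\zeta_k$ independent standard Gaussian vectors.
Except with probability $2m^2(am)^{-10}$, every $\|\zeta_k\|^2$ is at least $(1-\delta)m$, and then $c_k\leq\bar c:=\sqrt{2\rho}/(1-\delta)$.
Apply Lemma~\ref{lem.hull}(ii) with $m^2$ in place of $b$ and $t=\sqrt m$.
Except with probability $Ce^{-cm}$, it gives $p\geq0$ with
\[
\sum_kp_k=2,\qquad\sum_kp_k\zeta_k=0,\qquad\Big\|\sum_kp_k\zeta_k\zeta_k^\top\Big\|\leq2+\frac{C}{\sqrt m}.
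\]
Give $h_k$ the weight $\gamma_k:=w_e\bar cp_k/(2c_k)$.
Then $\sum\gamma_k\geq w_e$, $\sum\gamma_kh_k=0$, and $\|\sum\gamma_kh_kh_k^\top\|\leq w_e\bar c^2(1+C/\sqrt m)$.
Summing over $e$ and taking a union bound completes this case.

(iii) Take $\gamma_{ett}=w_e(1+\phi_{et})/b$ from Lemma~\ref{lem.balance}, and $\gamma_{est}=0$ for $s\neq t$.
After rescaling,
\[
\Theta\leq\frac{\mu}{\mu(w)}\cdot\frac{1+x}{1-x}\cdot\Big\|\frac1b\sum_{e,t}w_eh_{ett}h_{ett}^\top\Big\|.
\]
The last matrix is $\Xi L\Xi^\top$, where $\Xi$ has columns $\xi_{it}$ and $L$ is a weighted graph Laplacian with $\tr L=2$ and $\|L\|\leq2\eta/b$.
Chevet's inequality $\E\|\Xi L^{1/2}\|\leq\sqrt{\tr L}+\sqrt{m\|L\|}$ and Gaussian concentration bound its norm by $2(1+3\sqrt{\eta m/b})^2$, except with probability $e^{-2m}$.
\end{proof}

For the next proof and for Section~\ref{sec.prop}, we recall two standard consequences of Gordon's comparison inequality~\cite{Gordon}.
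Let $G$ be an $m\times n$ standard Gaussian matrix, let $S\subseteq\R^n$ be a finite set of vectors of norm $R$, and put $\wid(S):=\E\max_{p\in S}\langle g,p\rangle$ for $g\sim\mathcal{N}(0,I)$.
Then each of the following holds with probability at least $1-e^{-t^2/2}$:
\begin{align}
\label{eq.gordon1}
\min_{\|v\|=1}\max_{p\in S}\langle v,Gp\rangle&\geq\wid(S)-R(\sqrt m+t),\\
\label{eq.gordon2}
\min_{p\in S}\|Gp\|&\geq R(\sqrt{m-1}-t)-\wid(S).
\end{align}
When the right-hand side of \eqref{eq.gordon1} is nonnegative, that inequality says that the convex hull of $GS$ contains the centered ball of this radius.

\begin{proof}[Proof of Lemma~\ref{lem.hull}]
For a probability vector $q\in\R^b$, let $S_q\subseteq\mathcal{P}$ consist of the vectors whose halves are both permutations of $q$.

(i) Let $Z\sim\mathcal{N}(0,1)$, and let $U$ be the multiple of $\min\{Z_+,K\}$ with mean $1$.
The ratio $2\E[ZU]/\sqrt{2\E U^2}$ tends to $1$ as $K\to\infty$, so we may fix $K$ for which it exceeds $(1+\epsilon)^{-1/2}$.
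Cut $\R$ into $b$ intervals $I_s$ of equal Gaussian measure, and put $q_s:=\E[U\mathbf{1}_{\{Z\in I_s\}}]$.
Then $\max q\leq C/b$ and $R^2\leq2\E U^2/b$.
The empirical quantile function of a Gaussian sample converges in mean to the Gaussian quantile function, so $\wid(S_q)\to2\E[ZU]$ as $b\to\infty$.
Thus \eqref{eq.gordon1}, with $t$ a small multiple of $\sqrt b$, gives the claim for large $b$.
Bounded $b$ is absorbed in $C$.

(ii) Put $x:=(\sqrt m+t)/\sqrt b$.
If $x>1/3$, use (i) and the bound $\|G\|\leq3\sqrt b$, which fails with probability at most $e^{-b/8}$.
Otherwise, let $q$ have $\lfloor b/2\rfloor$ entries equal to each of $(1\pm3x)/b$, and one entry $1/b$ if $b$ is odd.
Then $R\leq2/\sqrt b$.
Sorting the coordinates within consecutive pairs shows that
\[
\wid(S_q)\geq2\cdot\frac{3x}{b}\Big\lfloor\frac b2\Big\rfloor\E|g_1-g_2|\geq2x.
\]
By \eqref{eq.gordon1}, there is $p\in\mathcal{P}\cap\ker G$ with all entries between $(1-3x)/b$ and $(1+3x)/b$.
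Except with probability $2e^{-t^2/2}$, the singular values of $G$ lie between $\sqrt{2b}(1-x)$ and $\sqrt{2b}(1+x)$.
Hence $\|G\diag(p)G^\top-2I\|\leq16x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.necessary}]
(i) The $z_e$ form a basis of $T$.
A feasible $\gamma$ must therefore give each $e$ positive mass, with $\sum_{s,t}\gamma_{est}h_{est}=0$.
This is impossible if the columns of $G_e$ lie in an open half-space through the origin.
By Wendel's theorem~\cite{Wendel}, that event has probability $2^{1-2b}\sum_{k<m}\binom{2b-1}{k}$, which tends to $1$.

(ii) Consider the $2b|E|$ matrices $\xi_{it}z_e^\top$ with $i\in e$.
For a subfamily $F$, let $T_F$ be the span of its vectors $z_e$.
Suppose $|F'|\leq m\dim T_{F'}$ for every $F'\subseteq F$.
By Edmonds' partition theorem~\cite{Edmonds}, $F$ then splits into $m$ parts, each with linearly independent vectors $z_e$.
Replacing $\xi_{it}$ by the $k$th basis vector on the $k$th part makes $F$ linearly independent, and so $F$ is almost surely independent.

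Consequently, every minimal dependent family $F$ has a subfamily with $|F'|>m\dim T_{F'}$.
This subfamily is dependent, so $F'=F$.
Since $F$ has rank $|F|-1$, it spans $T^\perp\otimes T_F$.
A feasible $\gamma$ would give a linear dependency whose support $F$ has $T_F=T$.
This support is a union of minimal dependent families, so it spans $T^\perp\otimes T$.
Being dependent, it has more than $rm$ members, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.close}]
Let $X$ count the pairs $(s,t)$ with $\|\xi_s-\xi'_t\|^2\leq2mx$.
By Stirling's formula, a given pair is counted with probability
\[
\pi_1=\Pr(\chi^2_m\leq mx)\geq\frac{e^{-mx/2}(mx/2)^{m/2}}{\Gamma(m/2+1)}\geq\frac{e^{-mJ(x)/2}}{3\sqrt m}.
\]
For two pairs that share a point, half the sum of their squared distances is distributed as $\frac32Q_1+\frac12Q_2$ with independent $Q_1,Q_2\sim\chi^2_m$.
Put $y:=1/x-1$.
The Chernoff bound with parameter $3y/8$ shows that both pairs are counted with probability
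\[
\pi_2\leq e^{3mxy/4}\big[(1+\tfrac98y)(1+\tfrac38y)\big]^{-m/2}\leq e^{3mxy/4}(1+y)^{-3m/4}=e^{-3mJ(x)/4}.
\]
Here we used $(1+y)^{3/2}\leq1+\frac32y+\frac38y^2$ and $\frac38<\frac{27}{64}$.
Therefore
\[
\frac{\E X^2}{(\E X)^2}\leq1+\frac{2\pi_2}{n\pi_1^2}+\frac{1}{n^2\pi_1}\leq1+18m+3\sqrt m\leq22m,
\]
and the claim follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.balance}]
We adapt the contraction argument for $\ell_1$ embeddings~\cite{Talagrand,CohenP}, using random matchings to restore independence.
Discard the pairs with $w_e=0$, and write $h_{et}:=h_{ett}$ and $k_{ef}:=z_e^\top S_w^{-1}z_f$.
Then
\begin{equation}
\label{eq.kernel}
|k_{ef}|\leq\kappa,\qquad\sum_fw_fk_{ef}^2\leq\kappa,\qquad z_f=\sum_ew_ek_{ef}z_e.
\end{equation}
Let $\mathcal{B}$ be the set of linear maps $B\colon T\to T^\perp$ with $\sum_ew_e\|Bz_e\|=1$.
For $\varphi(y)=y$ or $\varphi(y)=|y|$, put
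\[
D_\varphi:=\sup_{B\in\mathcal{B}}\Big|\frac1b\sum_{f,t}w_f\big(\varphi(\langle Bz_f,h_{ft}\rangle)-\E\varphi(\langle Bz_f,h_{ft}\rangle)\big)\Big|.
\]

Independently for each $(f,t)$, mark $(f,t)$ with probability $w_f/(4\eta)$.
Let $\mathcal{M}$ consist of the marked $(f,t)$ for which no other marked $(f',t)$ has $f'$ meeting $f$.
Then $\pi_f:=\Pr((f,t)\in\mathcal{M})\geq w_f/(8\eta)$, and the vectors $h_{ft}$ indexed by $\mathcal{M}$ are independent.
The sum in $D_\varphi$ is the average over $\mathcal{M}$ of the corresponding sum on $\mathcal{M}$ with weights $w_f/\pi_f\leq8\eta$.
Jensen's inequality, symmetrization, and the contraction principle~\cite[Theorem~4.12]{LedouxT} thus give
\[
\E D_\varphi\leq\frac{32\eta}{b}\,\E\sup_{B\in\mathcal{B}}\Big|\sum_{(f,t)\in\mathcal{M}}\langle Bz_f,h_{ft}\rangle\Big|
\leq\frac{32\eta}{b}\,\E\max_e\Big\|\sum_{(f,t)\in\mathcal{M}}k_{ef}h_{ft}\Big\|,
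\]
where the last step uses the identity in \eqref{eq.kernel}.
Given $\mathcal{M}$, the $e$th vector has law $\mathcal{N}(0,2v_eI)$ with $v_e:=\sum_{(f,t)\in\mathcal{M}}k_{ef}^2$.
Extending this sum to all marked pairs and using \eqref{eq.kernel} gives $\E e^{v_e/\kappa^2}\leq e^{b/(2\eta\kappa)}$.
Hence
\[
\E\max_ev_e\leq\kappa^2\log|E|+\frac{b\kappa}{2\eta}\leq\frac{2b\kappa}{\eta},
\]
since $\log|E|\leq m\leq b/(\kappa\eta)$.
It follows that
\[
\E D_\varphi\leq\frac{32\eta}{b}\sqrt{\frac{4b\kappa}{\eta}}\Big(\sqrt m+\sqrt{2\log|E|}\Big)\leq200\sqrt{\kappa\eta m/b}.
\]

For $B\in\mathcal{B}$, \eqref{eq.kernel} gives $\|Bz_f\|\leq\kappa$.
The numbers $d_i:=\sum_{f\ni i}w_f\|Bz_f\|$ are therefore at most $\kappa\eta$, and they sum to $2$.
Thus $D_\varphi$ is Lipschitz in $(\xi_{it})$ with constant $\sup_B(\sum_id_i^2/b)^{1/2}\leq\sqrt{2\kappa\eta/b}$.
Taking $C=202$, both versions of $D_\varphi$ are at most $x$ except with probability $2e^{-m}$.
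Since $\E|\langle Bz_f,h_{ft}\rangle|=\frac{2}{\sqrt\pi}\|Bz_f\|$ and $\frac{2}{\sqrt\pi}-x\geq1$, on this event we have
\[
\Big|\sum_{f,t}w_f\langle B,h_{ft}z_f^\top\rangle\Big|\leq x\sum_{f,t}w_f|\langle B,h_{ft}z_f^\top\rangle|\qquad\forall B.
\]
The right-hand side is the support function of $\{\sum w_f\phi_{ft}h_{ft}z_f^\top:|\phi_{ft}|\leq x\}$.
This convex set therefore contains $-\sum w_fh_{ft}z_f^\top$.
\end{proof}

\section{The proportional regime}
\label{sec.prop}

In this section, $\mathcal{D}_0$ is fixed and has exactly $r$ contact pairs, which are pairwise disjoint.
The vectors $z_e$ may be any basis of $T$ with lengths $\Delta$.
Let $Z\sim\mathcal{N}(0,1)$, and put $f_\tau(u):=\tau u/(\tau-u)$ for $0\leq u<\tau$, with $f_\tau(\tau):=\infty$.
For $\beta>1$, let $\theta(\beta)$ be the value of the following convex program in a scalar $\tau>0$ and functions $U_e=U_e(Z)$:
\begin{align}
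\label{eq.var}
\text{minimize}\quad&\frac\tau\beta+2\sum_e\E f_\tau(U_e)\\
\nonumber
\text{subject to}\quad&\sum_e(\E U_e)z_ez_e^\top\succeq\mu\Pi,\qquad\E[ZU_e]\geq\sqrt{\frac{\E U_e^2}{2\beta}},\qquad0\leq U_e\leq\tau.
\end{align}
Informally, $U_e$ describes the entries of a vector in $\ker G_e$, and the objective is the edge of the spectrum of the reweighted covariance matrix.
Constraints like the second one are familiar from the theory of max-margin classifiers~\cite{MontanariRSY}.
Since the weights depend on the data, they could also create eigenvalues beyond this edge.
Part (iii) of the next lemma is what rules these out.

\begin{lemma}
\label{lem.var}
The program \eqref{eq.var} has a minimizer of finite value.
At a minimizer, $U_e$ and $f_\tau(U_e)$ are nonzero Lipschitz functions of $Z$.
Moreover, with $c_e:=(2\beta\E U_e^2)^{-1/2}$ and $Y_e:=Z-c_eU_e$,
\[
\text{(i)}\ \ \E[ZU_e]=\sqrt{\frac{\E U_e^2}{2\beta}},\qquad
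\text{(ii)}\ \ \E(U_e')^2<\E U_e^2,\qquad
\text{(iii)}\ \ 2\E\big[f_\tau(U_e)(Y_e^2-1)\big]\leq\frac\tau\beta.
\]
\end{lemma}

\begin{theorem}
\label{thm.prop}
Fix $\mathcal{D}_0$ with exactly $r$ contact pairs, all disjoint.
If $m\to\infty$ and $b/m\to\beta\in(1,\infty)$, then $\Theta\to\theta(\beta)$ in probability.
Thus recovery has a sharp threshold at $\snr=\theta(\beta)$.
\end{theorem}

Since $\sum_e\E U_e\geq1$, Jensen's inequality gives
\[
\theta(\beta)\geq\min_{\tau>1/r}\Big\{\frac\tau\beta+2rf_\tau(1/r)\Big\}=2\big(1+(2r\beta)^{-1/2}\big)^2.
\]
For orthogonal $z_e$, the optimal design has $\eta=1/r$, so the term $\sqrt{\eta m/b}$ in Theorem~\ref{thm.sharp}(ii) has the right order.
Also, $\theta(\beta)\to\infty$ as $\beta\downarrow1$.
Otherwise, a weak limit of minimizers would give a bounded nonzero $U\geq0$ with $\E[Z_+U]\geq(\E U^2\cdot\E Z_+^2)^{1/2}$, contradicting the equality case of Cauchy--Schwarz.

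\begin{proof}[Proof of Theorem~\ref{thm.prop}]
Let $G$ be the $m\times N$ standard Gaussian matrix with blocks $G_e$, where $N=2rb$.
Constants may depend on $\mathcal{D}_0$ and $\beta$, and $O(\cdot)$ and $o(\cdot)$ are understood in probability.
Write $\theta=\theta(\beta)$, and let $\mathbf{e}_l$ denote the coordinate vectors.

\medskip
\noindent\textit{Lower bound.}
Suppose $\Theta\leq\theta$, and take an optimal $\gamma$.
Each $h_{est}$ equals $G(\mathbf{e}_l+\mathbf{e}_{l'})$ for some $l\neq l'$.
Hence $\Theta=\|GLG^\top\|$, where $L:=\sum\gamma_{est}(\mathbf{e}_l+\mathbf{e}_{l'})(\mathbf{e}_l+\mathbf{e}_{l'})^\top$.
Put $u_l:=bL_{ll}$, and let $u_e\in\R^{2b}$ be the $e$th block of $u$.
The entries of $u_e$ have average $\sum_{s,t}\gamma_{est}$, and $G_eu_e=0$ because the $z_e$ are independent.
With high probability, the columns of $G$ satisfy $\langle G_l/\|G_l\|,G_l+G_{l'}\rangle\geq\sqrt m/2$ for all $l\neq l'$.
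Then $L_{ll}\,m/4\leq\theta$, so $\max u\leq C$.
We need two uniform estimates.

First, let $u^\uparrow$ denote increasing rearrangement, and let $g\in\R^{2b}$ be standard Gaussian.
Then
\begin{equation}
\label{eq.unif1}
\|G_eu\|\geq\sqrt m\|u\|-\E_g\langle u^\uparrow,g^\uparrow\rangle-o(b)\qquad\text{uniformly in }u\in[0,C]^{2b}.
\end{equation}
Indeed, rounding the entries of $u$ to multiples of $b^{-1/2}$ changes each term by $O(\sqrt b)$.
The rounded vectors form $e^{o(b)}$ orbits under permutation, and we apply \eqref{eq.gordon2} to each orbit with $t=\epsilon\sqrt b$ for arbitrary fixed $\epsilon>0$.

Second, fix $j\geq1$, and let $\Lambda_j(A)$ be the average of the largest $\lceil m/j\rceil$ eigenvalues of $A$.
Let $\mathcal{L}$ be the set of symmetric, entrywise nonnegative, diagonally dominant $N\times N$ matrices with diagonal at most $C/b$.
With $G'$ an independent copy of $G$ and $L_0$ the diagonal part of $L$, we claim that
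\begin{equation}
\label{eq.unif2}
\|GLG^\top\|\geq\E_{G'}\Lambda_j(G'L_0G'^\top)-o(1)\qquad\text{uniformly in }L\in\mathcal{L}.
\end{equation}
We combine a union bound with concentration at speed $m^2$, as is done for diagonal matrices in~\cite{JekelSS}.
The quantity $\Lambda_j(GLG^\top)^{1/2}$ is the maximum of $\|PGL^{1/2}\|_F/\lceil m/j\rceil^{1/2}$ over projections $P$ of rank $\lceil m/j\rceil$.
It is thus $O(1/m)$-Lipschitz in $G$, and it has bounded mean.
So for fixed $L$, $\Lambda_j(GLG^\top)$ is within $\epsilon$ of its mean except with probability $2e^{-cm^2}$, where $c=c(\epsilon,j)$.

Now round the entries of $L$ to multiples of $b^{-3/2}$, upward on the diagonal and downward elsewhere.
This preserves diagonal dominance.
Since the entries sum to $O(1)$, there are only $\exp(O(b^{3/2}\log b))$ possible outcomes $L'$, and $\|L-L'\|_F^2=O(b^{-3/2})$.
Rounding changes $\Lambda_j(GLG^\top)$ by at most $\|G\|^2\|L-L'\|_F\sqrt{j/m}=o(1)$, and likewise for its mean.
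A union bound therefore gives $\Lambda_j(GLG^\top)\geq\E\Lambda_j(G'LG'^\top)-o(1)$ uniformly.
The last expectation is unchanged when $L$ is conjugated by a diagonal matrix of signs.
Averaging over signs and using the convexity of $\Lambda_j$ proves \eqref{eq.unif2}.

Suppose now that $\Pr(\Theta\leq\theta-\epsilon)$ does not tend to $0$.
By a diagonal argument, we may select a sequence of realizations with $m\to\infty$ and $\Theta\leq\theta-\epsilon$ along which the errors in \eqref{eq.unif1} and \eqref{eq.unif2} vanish for every $j$.
Passing to a subsequence, the empirical law of $u_e$ converges to the law of $U_e(Z)$ for some bounded nondecreasing $U_e\geq0$.
These functions satisfy the first constraint in \eqref{eq.var}, and by \eqref{eq.unif1}, the second.

By the Marchenko--Pastur theorem~\cite{SilversteinB}, the spectral law of $G'\diag(u)G'^\top/b$ converges to a law $F$.
Letting $j\to\infty$ in \eqref{eq.unif2} shows that $F$ is supported in $[0,\theta-\epsilon]$.
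For $x>\theta-\epsilon$, put $\tau(x):=\beta/\int(x-y)^{-1}dF(y)$.
In our normalization, Theorem~4.1 in~\cite{SilversteinC} states that $\tau(x)$ lies outside the support of the law of every $U_e$, and that
\[
x=\frac{\tau(x)}{\beta}+2\sum_e\E\frac{\tau(x)U_e}{\tau(x)-U_e}.
\]
Since $\tau(x)$ is continuous and tends to infinity with $x$, it lies to the right of these supports.
Thus $x=\theta-\epsilon/2$ is the value of a feasible point of \eqref{eq.var}, a contradiction.

\medskip
\noindent\textit{Upper bound.}
Take a minimizer from Lemma~\ref{lem.var}, put $w_e:=\E U_e$, and fix $\epsilon\in(0,1)$.
With high probability, we will find $u\in[0,\tau]^N$ such that both halves of each block $u_e$ sum to $b(w_e+o(1))$, and
\begin{equation}
\label{eq.goal}
\|G_eu_e\|\leq C\epsilon b\quad\forall e,\qquad\|G\diag(u)G^\top\|\leq(\theta+C\epsilon)b,
\end{equation}
with $C$ independent of $\epsilon$.
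This suffices.
Indeed, after rescaling each half by $1+o(1)$, we have $u_e\in bw_e\mathcal{P}$.
For a suitable $C'$, Lemma~\ref{lem.hull}(i) gives $p_e\in\mathcal{P}$ with $\max p_e\leq C/b$ and $G_e(u_e+C'\epsilon bp_e)=0$.
Lemma~\ref{lem.bounds}(ii), with weights $w_e+C'\epsilon$, then gives $\Theta\leq\theta+O(\epsilon)$.

\textit{Step 1: A representation of $G$.}
We use the conditioning technique of Bolthausen~\cite{Bolthausen}, in a form close to~\cite{Lu}.
Let $Z_1,\ldots,Z_m$ be independent standard Gaussian vectors in $\R^N$.
Let $q_1,\ldots,q_{m-1}$ be orthogonal vectors of norm $0$ or $1$, with $q_l$ a function of $Z_1,\ldots,Z_l$, and put $P_l:=I-\sum_{l'\leq l}q_{l'}q_{l'}^\top$.
Draw $R_l\sim\chi_{m-l}$ independently of everything else.
We claim that the matrix with rows
\begin{equation}
\label{eq.rows}
Z_1,\qquad P_lZ_{l+1}+R_lq_l\quad(1\leq l<m)
\end{equation}
has a Gram matrix with the same law as $G^\top G$.
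Suppose the first $l$ rows have this form and the others are $P_{l-1}Z_{l'}$ for $l'>l$; this is the case for $l=1$ and the matrix with rows $Z_{l'}$.
Condition on $Z_1,\ldots,Z_l$ and $R_1,\ldots,R_{l-1}$.
If $q_l\neq0$, then $(\langle Z_{l'},q_l\rangle)_{l'>l}$ is a standard Gaussian vector independent of $(P_lZ_{l'})_{l'>l}$.
Rotate the last $m-l$ rows so that this vector points along its first coordinate.
This preserves the Gram matrix and the conditional law of $(P_lZ_{l'})_{l'>l}$, so the claim follows by induction.
As \eqref{eq.goal} depends only on $G^\top G$, we may assume $G$ has the rows \eqref{eq.rows}.

\textit{Step 2: The weights.}
Fix a large integer $k$, put $K:=r(k+1)$, and assign $k+1$ consecutive rows among the first $K$ to each $e$.
We describe the construction for one $e$, numbering its rows $1,\ldots,k+1$.
Let $\hat Z$ be the matrix with rows $Z_1,\ldots,Z_K$.
Starting from $v^1:=\mathbf{e}_1\in\R^K$, do the following for $t=1,\ldots,k$.
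Let $u^t\in\R^N$ equal $U_e(\hat Z^\top v^t)$, evaluated entrywise, on the $e$th block of columns, and $0$ elsewhere.
Obtain $q_t$ from $u^1,\ldots,u^t$ by Gram--Schmidt, with $q_t=0$ in case of dependence.
Then set
\[
\bar u^t:=u^t/\|u^t\|,\qquad v^{t+1}:=-\sum_{l\leq t}\langle\bar u^t,q_l\rangle\mathbf{e}_{l+1}.
\]
(If $u^t=0$, which has vanishing probability, set $v^{t+1}:=\mathbf{e}_{t+1}$.)
All remaining $q_l$ are $0$.
Each $v^t$ is a unit vector, each $q_t$ depends only on rows up to $t$, and the $q_l$ for different $e$ have disjoint supports.
Thus Step~1 applies.

Put $H:=\sum_{l<K}\mathbf{e}_{l+1}q_l^\top$ and $P:=P_K$.
Then $H$ is an isometry on the span of the $q_l$, and $v^{t+1}=-H\bar u^t$.
The first $K$ rows of $G$ form the matrix $\hat G=\hat Z+\sqrt mH+O(1)$.
The other rows form $\check ZP$, where $\check Z$ is standard Gaussian and independent of $\hat Z$ and $\hat G$.
Since $K$ is fixed, averages over the columns of $\hat Z$ in any half-block obey the law of large numbers uniformly over parameters in the unit ball of $\R^K$.
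We may therefore apply this law at the random vectors $v^t$.
In particular, each half of the $e$th block of $u^t$ sums to $b(w_e+o(1))$, and $\|u^t\|^2=2b(\E U_e^2+o(1))$.

For jointly Gaussian standard variables $X,X'$, the Hermite expansion gives $\E(U_e(X)-U_e(X'))^2\leq\E(U_e')^2\cdot\E(X-X')^2$.
Hence
\[
\|v^{t+1}-v^t\|^2=\|\bar u^t-\bar u^{t-1}\|^2\leq\frac{\E(U_e')^2}{\E U_e^2}\|v^t-v^{t-1}\|^2+o(1).
\]
By Lemma~\ref{lem.var}(ii), we may choose $k$ so that $\|v^{k+1}-v^k\|\leq\epsilon$ with high probability.
Put $v_e:=v^k$ and $u_e:=u^k$, identifying $u_e$ with its nonzero block, and let $u:=\sum_eu_e$.
Since $Pu_e=0$, only the first $K$ coordinates of $Gu_e$ can be nonzero.
By Lemma~\ref{lem.var}(i), they equal
\[
2b\,\E[ZU_e]\,v^k-\sqrt m\|u^k\|v^{k+1}+o(b)=2b\,\E[ZU_e]\,(v^k-v^{k+1})+o(b).
\]
This proves the first part of \eqref{eq.goal}.
Also, $H^\top v_e=-\bar u^{k-1}$, so
\begin{equation}
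\label{eq.onsager}
\|\sqrt mH^\top v_e+c_eu_e\|\leq(\epsilon+o(1))\sqrt m.
\end{equation}

\textit{Step 3: The operator norm.}
Following Celentano~\cite{Celentano}, we apply a Gaussian comparison conditional on the iterates.
Condition on $\hat Z$ and $\hat G$, and put $D:=\diag(u)$.
Fix $\hat x\in\R^K$ and $\varrho\geq0$ with $\|\hat x\|^2+\varrho^2=1$, and consider
\[
\Phi:=\max_{\|\check x\|=\varrho}\|D^{1/2}(\hat G^\top\hat x+P\check Z^\top\check x)\|.
\]
Let $g\in\R^N$ and $g'\in\R^{m-K}$ be independent standard Gaussian vectors.
The increments of the process $(\check x,n)\mapsto\check x^\top\check Zn$ are dominated by those of $\varrho\langle g,n\rangle+\|n\|\langle g',\check x\rangle$.
The Sudakov--Fernique inequality, for processes with equal means, thus gives
\begin{equation}
\label{eq.SF}
\E\Phi\leq\E\max_{\|\omega\|\leq\varrho\|g'\|}\|D^{1/2}(\hat G^\top\hat x+\varrho Pg+P\omega)\|.
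\end{equation}
The $v_e$ are orthonormal.
Put $\alpha_e:=\langle\hat x,v_e\rangle$ and $x':=\hat x-\sum_e\alpha_ev_e$.
By \eqref{eq.onsager}, at a cost of $C\epsilon\sqrt b$ in \eqref{eq.SF}, we may replace the vector in parentheses by $y+y'$, where
\[
y:=\hat Z^\top\hat x-\sum_e\alpha_ec_eu_e+\varrho g,\qquad y':=\sqrt mH^\top x'+P\omega.
\]
The two terms of $y'$ are orthogonal, so $\|y'\|^2\leq m\|x'\|^2+\varrho^2\|g'\|^2$.
This bound has mean at most $m(1-\sum_e\alpha_e^2)$.
Since $1/u_l=1/f_\tau(u_l)+1/\tau$ when $u_l>0$, Cauchy--Schwarz gives
\[
\|D^{1/2}(y+y')\|^2\leq\sum_lf_\tau(u_l)y_l^2+\tau\|y'\|^2.
\]
On the $e$th block, the pairs $(u_l,y_l)$ have the limiting law of $(U_e,\alpha_eY_e+\sqrt{1-\alpha_e^2}\,Z')$, where $Z'$ is an independent standard Gaussian.
After maximizing in $\omega$, taking the expectation and dividing by $b$, the right-hand side is therefore at most $o(1)$ plus
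\[
2\sum_e\E\big[f_\tau(U_e)(\alpha_e^2Y_e^2+1-\alpha_e^2)\big]+\frac\tau\beta\Big(1-\sum_e\alpha_e^2\Big)
=\theta+\sum_e\alpha_e^2\Big(2\E\big[f_\tau(U_e)(Y_e^2-1)\big]-\frac\tau\beta\Big).
\]
By Lemma~\ref{lem.var}(iii), this is at most $\theta$.
As $\Phi$ is $\sqrt\tau$-Lipschitz in $\check Z$, we conclude that $\Phi\leq(\sqrt\theta+C\epsilon)\sqrt b$ with high probability.
Finally, $\|D^{1/2}G^\top\|$ is the maximum of $\Phi$ over $(\hat x,\varrho)$, and $\Phi$ is $C\sqrt b$-Lipschitz in these parameters with high probability.
A union bound over a fixed finite $\epsilon$-net proves the second part of \eqref{eq.goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.var}]
Since $\beta>1$, a large multiple of $\min\{Z_+,K\}$ with $K$ large satisfies the first two constraints strictly (the first on $T$), and it has finite value for large $\tau$.
The objective is jointly convex, and it is lower semicontinuous on $\R\times(L^2)^r$ by Fatou's lemma.
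On a feasible sublevel set, $\tau$ is bounded and at least $1/r$.
A minimizer therefore exists by weak compactness.
Each $U_e$ is nonzero because the $z_e$ form a basis.

Fix $e$, and write $U:=U_e$, $V:=c_eU$, $Y:=Z-V$, $W:=U/(\tau-U)$ and $R:=1+W$.
Then
\[
f_\tau(U)=\tau W,\qquad f_\tau'(U)=R^2,\qquad\partial_\tau f_\tau(U)=-W^2,\qquad V=c_e\tau W/R.
\]
Increasing $\tau$ preserves feasibility, so monotone convergence gives
\begin{equation}
\label{eq.W}
2\E W^2\leq1/\beta.
\end{equation}
By Slater's condition, there are multipliers $\nu_0,\nu_1\geq0$ such that $U$ minimizes
\[
\E f_\tau(U)-\nu_0\E U+\nu_1\Big(\sqrt{\E U^2/(2\beta)}-\E[ZU]\Big)
\]
over functions with values in $[0,\tau]$.
The square root is differentiable at $U$ with gradient $V$.
Linearizing it and minimizing pointwise gives
\begin{equation}
\label{eq.KKT}
R^2=\max\{1,\nu_0+\nu_1Y\}\qquad\text{almost surely.}
\end{equation}
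If $\nu_1=0$, then $U$ is a nonzero constant, which is infeasible.
Thus $\nu_1>0$, and complementary slackness gives (i).
Equivalently, $\E[ZV]=\E V^2$, that is, $\E[YV]=0$.
It follows that $\nu_0>1$, since otherwise $Y>0$ wherever $V>0$.

By \eqref{eq.KKT}, $V$ and $W$ are nondecreasing Lipschitz functions of $Y$.
Since $Z=Y+V$, all of $Y,V,W$ are nondecreasing Lipschitz functions of $Z$, and $0\leq V'<1$.
Gaussian integration by parts gives $\E V'=\E[ZV]=\E V^2>0$.
Hence $\E(V')^2<\E V^2$, which is (ii).

For (iii), put $W_0:=\sqrt{\nu_0}-1>0$.
Since $Y$ has the sign of $W-W_0$, we have $\E[YVW]=\E[YV(W-W_0)]\geq0$.
Integration by parts then gives
\begin{equation}
\label{eq.stein}
\E[Y^2W]=\E[ZYW]-\E[YVW]\leq\E[Y'W]+\E[YW']\leq\E W+\E[YW'].
\end{equation}
On $\{W>0\}$, differentiating \eqref{eq.KKT} and $Z=Y+V$ gives $YW'=A\,\psi(R)$, where
\[
A:=\frac{\nu_1Y}{2R}=\frac{R^2-(1+W_0)^2}{2R},\qquad\psi(R):=Y'=\frac{R^3}{R^3+c_e\tau\nu_1/2}.
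\]
Note that $\psi'(R)=3\psi(1-\psi)/R\in[0,\frac34]$ for $R\geq1$.
Also, $\E[AW]$ is a multiple of $\E[YV]=0$.
Therefore
\[
\E[YW']=\E\Big[A\Big(\psi(R)-\psi(1)\frac{W}{W_0}\Big)\mathbf{1}_{\{W>0\}}\Big].
\]
Where $0<W\leq W_0$, we have $A\leq0$, and the second factor is nonnegative.
Where $W>W_0$, we have $0<A\leq W$, and the second factor is at most $\psi(R)-\psi(1)\leq\frac34W$.
Thus $\E[YW']\leq\E W^2$.
Combining this with \eqref{eq.stein} and \eqref{eq.W} gives $2\tau\E[W(Y^2-1)]\leq\tau/\beta$, which is (iii).
\end{proof}

\section{Discussion}

Exact recovery by SqueezeFit is decided by comparing $\snr$ with the critical ratio $\Theta$.
When $b\gg m$, the planted configuration enters the threshold only through its optimal design value $\mu$.
For the configurations of Section~\ref{sec.prop}, the picture is complete to first order: $\Theta$ is infinite when $b/m\to\beta<1$, it tends to $\theta(\beta)$ when $\beta\in(1,\infty)$, and it is asymptotic to $2\rho$ when $b/m\to\infty$.

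Two regimes remain open.
For a general configuration with $b/m\to\beta\in(1,\infty)$, we determine $\Theta$ only up to a factor $1+C\sqrt{\eta/\beta}$.
When contact pairs overlap or outnumber $r$, their weights interact, and we do not know whether an analogue of Lemma~\ref{lem.var}(iii) holds.
For $b<m$, the condition $b\geq C\kappa\eta m$ is optimal up to a constant for evenly spread disjoint pairs, but densely connected configurations may need fewer points.
It would be interesting to find the geometric quantity that governs the sample size in that case.

\end{document}
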